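# A Short Proof of Uniform Consistency in the Recent History Functional Linear Model for Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the uniform consistency theorem of Kim (2010) for the recent history functional linear model, with the same estimator, bandwidth conditions and rate. One stability lemma for local linear smoothing handles both mean functions and both covariance surfaces. No density is differentiated, and no uniform bound on the errors of the surfaces is needed. We make explicit the required smoothness, the invertibility of the predictor covariance matrix, a boundary condition on the kernels, and a finite fourth moment for the number of measurements per subject. An example shows that the theorem is false if that number is only required to have a finite mean.

## 1 Introduction

In a sparse longitudinal study each subject is seen a few times, at irregular moments and with error. The recent history functional linear model relates the current response of such a subject to its predictor over a sliding window in the past. Since a window may contain no measurements at all, Kim (2010, Chapter 5) estimates the regression surface from covariances pooled over subjects; see also Kim, Şentürk and Li (2011). The main result there, Theorem 1, is a uniform rate of convergence for this estimator.

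Its proof rests on the uniform convergence of the smoothed auto-covariance and cross-covariance surfaces, quoted from Yao et al. (2005a, 2005b). That theory proceeds in stages. Univariate and bivariate kernel averages are studied separately, and their limits and biases are found by expanding joint densities of times and measurements. The local linear estimators are then assembled from these averages, and a further step accounts for the estimated means. Rubín and Panaretos (2020) follow a related route for time series. Li and Hsing (2010) obtain sharper rates for differently weighted smoothers, using truncation and grid approximation under stronger moment conditions on the trajectories. Zhang and Wang (2016) treat general weighting schemes.

We replace these stages by one lemma, which rests on three observations.

1. The limits of the kernel averages are never needed. The noise term is exactly centered, and the design matrix only has to be bounded below.
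2. Smoothing bias and the error from estimated means are both small perturbations of the values being smoothed, so one inequality covers them.
3. The estimator integrates each surface over its first argument. Integrating before taking the supremum lets us treat pairs of simultaneous measurements like all other pairs, although their locations have no density in the plane.

The tools are classical. Lemma 1 is the Fourier argument of Parzen (1962), used for regression by Bierens (1983) and for longitudinal data by Yao et al. (2005b), whose work is the closest to ours. Subtracting a tangent plane and bounding the design matrix below are standard in local polynomial regression (Fan and Gijbels, 1996; Tsybakov, 2009). The benefit of integrating a smoothed covariance is known from Hall et al. (2006) and Li and Hsing (2010). Our contribution is the reduction of the whole theorem to Lemma 2.

Section 2 describes the data and the model. Section 3 defines the estimator and states the theorem, and Section 4 discusses its scope. Assumptions, proofs and the example are collected in Appendices A, B and C.

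## 2 Data and Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ of square integrable processes on $[0,T]$. Their means are $\mu_X,\mu_Y$, and we write $G_X(s,t)=\operatorname{cov}\{X(s),X(t)\}$ and $G_{XY}(s,t)=\operatorname{cov}\{X(s),Y(t)\}$. We observe

$$X_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e_{ij},\qquad j=1,\dots,N_i .$$

The counts $N_i$, the times $T_{ij}$, the errors $\varepsilon_{ij}$ and the errors $e_{ij}$ are four i.i.d. families, independent of each other and of the trajectories. The errors have mean zero and finite variances $\sigma_\varepsilon^2,\sigma_e^2$.

Fix lags $0\le\delta_2<\delta_1<T$ and a vector $\phi=(\phi_1,\dots,\phi_K)^\top$ of basis functions on $[0,\delta_1-\delta_2]$. For $t\in[\delta_1,T]$, put $\Delta_t=[t-\delta_1,t-\delta_2]$ and $\phi^t(s)=\phi(s-t+\delta_1)$. The model is

$$E\{Y(t)\mid X(s),\,s\in\Delta_t\}=\alpha(t)+\int_{\Delta_t}\beta(s,t)X(s)\,ds,\qquad \beta(s,t)=b(t)^\top\phi^t(s).$$

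Taking covariances with $\int_{\Delta_t}X(s)\phi^t(s)\,ds$ gives $\nu(t)b(t)=\theta(t)$, where

$$\nu(t)=\int_{\Delta_t}\!\int_{\Delta_t}G_X(s,s')\phi^t(s)\phi^t(s')^\top ds\,ds',\qquad \theta(t)=\int_{\Delta_t}G_{XY}(s,t)\phi^t(s)\,ds. \tag{2.1}$$

## 3 Estimation and Asymptotic Properties

### 3.1 Estimation algorithm

The four smoothers involved have a common form. Each subject supplies a finite list of *records*, each with a location $S\in D=[0,T]^d$, where $d=1$ or $2$. For a quantity $F$ attached to the records, let $\sum_{(i)}F$ be its sum over the records of subject $i$, and put

$$Q_nF=\frac1n\sum_{i=1}^n\sum\nolimits_{(i)}F .$$

Given $x\in D$ and bandwidths $w=(w_1,\dots,w_d)$, attach to each record

$$u=(S-x)/w\ \text{ (coordinatewise)},\qquad p=(1,u^\top)^\top,\qquad \kappa=\frac{K_d(u)}{w_1\cdots w_d},$$

where $K_d$ is a kernel. The local linear smoother $\hat g(x)$ of values $\hat Z$ is the first entry of the minimizer $\hat\eta$ of $Q_n\{\kappa(\hat Z-p^\top\eta)^2\}$. Thus

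$$Q_n(\kappa pp^\top)\,\hat\eta=Q_n(\kappa p\hat Z). \tag{3.1}$$

If the matrix is singular for some $x$, we set $\hat g\equiv0$. With $\hat U_{ij}=X_{ij}-\hat\mu_X(T_{ij})$ and $\hat V_{ij}=Y_{ij}-\hat\mu_Y(T_{ij})$, the smoothers of Kim (2010, Appendix D) are as follows.

| Smoother | Records of subject $i$ | $S$ | $\hat Z$ | $w$ |
|---|---|---|---|---|
| $\hat\mu_X$ | all $j$ | $T_{ij}$ | $X_{ij}$ | $h_X$ |
| $\hat\mu_Y$ | all $j$ | $T_{ij}$ | $Y_{ij}$ | $h_Y$ |
| $\hat G_X$ | pairs $j\ne\ell$ | $(T_{ij},T_{i\ell})$ | $\hat U_{ij}\hat U_{i\ell}$ | $(h_G,h_G)$ |
| $\hat G_{XY}$ | all pairs $(j,\ell)$ | $(T_{ij},T_{i\ell})$ | $\hat U_{ij}\hat V_{i\ell}$ | $(h_1,h_2)$ |

Substituting $\hat G_X,\hat G_{XY}$ in (2.1) gives $\hat\nu,\hat\theta$. The final estimators are $\hat b=\hat\nu^{-1}\hat\theta$ and $\hat\beta(s,t)=\hat b(t)^\top\phi^t(s)$.

### 3.2 Uniform consistency

Define

$$\rho(w)=|w|^2+\frac1{\sqrt n\,w_1\cdots w_d},\qquad \rho_n=\rho(h_X)+\rho(h_Y)+\rho(h_G,h_G)+\rho(h_1,h_2).$$

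**Theorem 1.** *Assume (A1)–(A5) and (R1)–(R4) of Appendix A. Then $\hat\beta$ is well defined with probability tending to one, and*

$$\sup_{t\in[\delta_1,T]}\ \sup_{s\in\Delta_t}|\hat\beta(s,t)-\beta(s,t)|=O_p\left\{\frac1{\sqrt n}\left(\frac1{h_G^2}+\frac1{h_1h_2}\right)\right\}. \tag{3.2}$$

*If (A4) is replaced by the weaker condition $\rho_n\to0$, the left side is $O_p(\rho_n)$.*

The bound (3.2) is that of Kim's Theorem 1, whose statement uses the symbol $h_X$ for the auto-covariance bandwidth. Reading that symbol as the mean bandwidth would only weaken the bound, since $h_X/h_G\to0$ under (A4).

## 4 Discussion

The only probabilistic tools in the proof are the variance of an i.i.d. average and Markov's inequality. The differentiability of the joint densities assumed by Kim (2010) plays no role, and boundary points need no separate calculation.

The proof covers $\delta_2=0$, the value used in Kim's simulations for sparse data and selected in the liver cirrhosis application. In that case the pairs with $j=\ell$ contribute to $\hat\theta$. Their expected total kernel weight can be of order $1/h_1$, but only in a strip of width $O(h_1)$ around the diagonal, so integration over $s$ absorbs it.

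We do not claim that the rate (3.2) is optimal. The subsequent results of Kim (2010) on prediction are not treated here.

## Appendix A. Assumptions

The first group follows from the assumptions with the same labels in Kim (2010, Appendix B).

**(A1)** The times have a density $f$ that is bounded and bounded away from zero on $[0,T]$.

**(A2)** The $N_i$ are copies of a positive integer variable $N$ with $P(N>1)>0$.

**(A3)** $K_1$ and $K_2$ are compactly supported probability densities with integrable Fourier transforms. We use their continuous versions.

**(A4)** The bandwidths are deterministic and $h_1/h_2\to1$. For $h=h_X,h_Y$ we have $nh^4\to\infty$ and $nh^6=O(1)$. For $h=h_G,h_1$ we have $nh^6\to\infty$ and $nh^8=O(1)$.

**(A5)** $X_1(T_{11})$ and $Y_1(T_{11})$ have finite fourth moments.

The second group does not appear in that list.

**(R1)** $\mu_X,\mu_Y,G_X,G_{XY}$ are twice continuously differentiable, and $\operatorname{var}Y(t)$ is bounded.

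**(R2)** $\phi$ is bounded and measurable, and $\nu(t)$ is nonsingular for each $t\in[\delta_1,T]$.

**(R3)** $K_d$ has positive mass in each orthant of $\mathbb R^d$.

**(R4)** $EN^4<\infty$.

Condition (R1) is our precise reading of the smoothness postulated in Kim's Section 5.2. The invertibility in (R2) is acknowledged as an assumption in Kim's Chapter 6.

For $K_1$, condition (R3) follows from the zero mean assumed by Kim. For $K_2$ it holds for products of such kernels and for every kernel that is positive at the origin. Some such condition is needed for the estimator to exist: if the support of $K_2$ misses the closed positive quadrant, no data enter the fit near $(0,0)$.

Condition (R4) holds in particular for bounded or Poisson-tailed counts. Kim's list places no moment condition on $N$, and Appendix C shows that the theorem is then false, even if $EN<\infty$. We do not claim that four is the smallest sufficient exponent.

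## Appendix B. Proofs

We keep the notation of Section 3.1. The lists of records, together with the variables $W,Z,A$ attached to them below, are i.i.d. across subjects. Put $QF=E\sum_{(1)}F$. Positive constants $c,C$ do not depend on $n$, $w$ or $x$.

**Lemma 1.** *Assume (A3). Let $q$ be a polynomial, and let $W$ not depend on $x$, with $B^2=E(\sum_{(1)}|W|)^2<\infty$. Then*

$$E\sup_{x\in D}\big|(Q_n-Q)\{\kappa\,q(u)W\}\big|\le\frac{CB}{\sqrt n\,w_1\cdots w_d},$$

*where $C$ depends only on $q$ and $K_d$.*

*Proof.* Write $qK_d=\chi K_d$ with $\chi$ smooth and compactly supported. The Fourier transform of this product is a convolution of two integrable functions. Hence $q(u)K_d(u)=\int e^{\mathrm i\omega\cdot u}L(\omega)\,d\omega$ with $L$ integrable. The point $x$ enters $e^{\mathrm i\omega\cdot u}$ only through a factor of modulus one that is common to all records. So the supremum is at most

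$$\frac1{w_1\cdots w_d}\int\big|(Q_n-Q)\{We^{\mathrm i\omega\cdot(S/w)}\}\big|\,|L(\omega)|\,d\omega .$$

For each $\omega$, the centered i.i.d. average in the integrand has second absolute moment at most $B^2/n$. Taking expectations proves the lemma. ∎

For a function $F$ on $D$, let

$$\|F\|=\sup_t|F(t)|\quad(d=1),\qquad \|F\|=\sup_t\int_0^T|F(s,t)|\,ds\quad(d=2).$$

**Lemma 2.** *Assume (A3) and (R3), and let $g\in C^2(D)$. Suppose the records carry variables $Z$ and $A\ge1$ such that, for all bounded measurable $\psi\ge0$,*

*(a) $E\{\sum_{(1)}(A+|Z|)\}^2<\infty$;*

*(b) $Q[\{Z-g(S)\}\psi(S)]=0$;*

*(c) $Q\psi(S)\ge c\int_D\psi$ and $Q\{A\psi(S_d)\}\le C\int_0^T\psi$, where $S_d$ is the last coordinate of $S$.*

*Let $\hat Z$ be any values with $|\hat Z-Z|\le\tau A$ for all records, where $\hat Z$ and $\tau$ may depend on the whole sample. If $\rho=\rho(w)\to0$, then with probability tending to one the matrix in (3.1) is nonsingular for all $x$, and*

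$$\|\hat g-g\|\le O_p(1)\,(\rho+\tau).$$

*Proof.* We first bound the matrix below. For small $w$ and any $x\in D$, there is an orthant $\mathcal O$ such that $x+wu\in D$ for all $u\in\mathcal O\cap\operatorname{supp}K_d$. By (c), for every vector $a$,

$$a^\top Q(\kappa pp^\top)a\ \ge\ c\int_{\mathcal O}K_d(u)(a^\top p)^2\,du\ \ge\ c'|a|^2 .$$

The last inequality follows from (R3), because a nonzero affine function vanishes only on a null set and there are finitely many orthants. By Lemma 1 with $W=1$, $(Q_n-Q)(\kappa pp^\top)=o_p(1)$ uniformly in $x$. So with probability tending to one, $Q_n(\kappa pp^\top)$ has an inverse of norm at most $C$ for all $x$. We work on this event.

Let $\eta=(g(x),w_1\partial_1g(x),\dots,w_d\partial_dg(x))^\top$, so that $p^\top\eta$ is the tangent plane of $g$ at $x$, evaluated at $S$. Wherever $\kappa\ne0$ we have $|p|\le C$ and, by Taylor's theorem,

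$$\hat Z-p^\top\eta=Z-g(S)+R,\qquad |R|\le\tau A+C|w|^2\le C(\rho+\tau)A .$$

Subtracting $Q_n(\kappa pp^\top)\eta$ from both sides of (3.1) therefore gives

$$|\hat g(x)-g(x)|\le C\,\big|Q_n[\kappa p\{Z-g(S)\}]\big|+C(\rho+\tau)\,Q_n(\kappa A).$$

The first average has mean zero by (b), so it is uniformly $O_p(\rho)$ by Lemma 1. The same lemma gives $Q_n(\kappa A)=Q(\kappa A)+o_p(1)$ uniformly.

It remains to show $\|Q(\kappa A)\|\le C$. Both $\kappa$ when $d=1$, and $\int_0^T\kappa\,dx_1$ when $d=2$, are at most $Cw_d^{-1}\mathbf 1\{|S_d-x_d|\le Cw_d\}$. The second part of (c) gives the bound. ∎

**Proof of Theorem 1.** Assume first only that $\rho_n\to0$ in place of (A4).

*Means.* Apply Lemma 2 with $Z=\hat Z$, $A=1$, $\tau=0$, and $g=\mu_X$ or $\mu_Y$. Condition (a) follows from (A5) and (R4). Condition (b) holds because the errors are centered, and (c) holds because $Q\psi(S)=EN\int\psi f$. Hence

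$$\gamma:=\|\hat\mu_X-\mu_X\|+\|\hat\mu_Y-\mu_Y\|=O_p(\rho_n).$$

*Covariances.* Put $U_{ij}=X_{ij}-\mu_X(T_{ij})$ and $V_{ij}=Y_{ij}-\mu_Y(T_{ij})$. For $g=G_{XY}$ take

$$Z=U_{ij}V_{i\ell},\qquad A=1+|U_{ij}|+|V_{i\ell}|,\qquad \tau=\gamma+\gamma^2 .$$

Expanding the product $\hat Z$ gives $|\hat Z-Z|\le\tau A$. We check the three conditions.

(a) The two errors in a record are independent, so

$$EZ^2=E\big[\{(X_i-\mu_X)^2(T_{ij})+\sigma_\varepsilon^2\}\{(Y_i-\mu_Y)^2(T_{i\ell})+\sigma_e^2\}\big]\le C$$

by (A5) and the Cauchy–Schwarz inequality. Also $EA^2\le C$. A subject has at most $N^2$ records, so conditioning on $N$ bounds the expectation in (a) by $C\,EN^4$.

(b) Given the count and the times, $Z$ has mean $G_{XY}(S)$.

(c) The pairs $j\ne\ell$ alone contribute $E\{N(N-1)\}\iint\psi(s,t)f(s)f(t)\,ds\,dt$ to $Q\psi(S)$, which gives the lower bound. Given the count and the times, $A$ has bounded mean by (R1). Hence $Q\{A\psi(S_2)\}\le C\,EN^2\int\psi f$.

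The same verification applies to $G_X$, with $U$ in place of $V$ and only the pairs $j\ne\ell$. Lemma 2 yields

$$\|\hat G_X-G_X\|+\|\hat G_{XY}-G_{XY}\|=O_p(\rho_n).$$

*Regression surface.* Since $\phi$ is bounded, (2.1) shows that $\hat\nu-\nu$ and $\hat\theta-\theta$ are $O_p(\rho_n)$ uniformly in $t$. Translating $\Delta_t$ to $[0,\delta_1-\delta_2]$ shows that $\nu$ and $\theta$ are continuous. By (R2) and compactness, $\nu^{-1}$ and $b$ are bounded. So with probability tending to one, $\hat\nu^{-1}$ exists and has norm at most $C$ for all $t$. The identity

$$\hat b-b=\hat\nu^{-1}\{(\hat\theta-\theta)-(\hat\nu-\nu)b\}$$

now gives $\sup|\hat\beta-\beta|=O_p(\rho_n)$.

Finally, assume (A4) and let $r_n$ be the rate in (3.2). Then $r_n\to0$, and $r_n\ge cn^{-1/4}$ because $nh_G^8=O(1)$. The other terms of $\rho_n$ are squared bandwidths, $1/(\sqrt n\,h_X)$ and $1/(\sqrt n\,h_Y)$, and each is $O(n^{-1/4})$. Thus $\rho_n=O(r_n)$, which proves (3.2). ∎

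## Appendix C. The Number of Measurements

This appendix is not used in the proof. It shows that consistency can fail when (R4) is weakened to $EN<\infty$.

Let $X_i\equiv\zeta_i$ and $Y_i\equiv\xi_i$ be independent symmetric random signs, observed at uniform times with standard normal errors. Take $K=1$ and $\phi_1=1$, so that $\beta=0$. Use the triangular kernel and its product with itself, with $h_X=h_Y=n^{-1/5}$ and $h_G=h_1=h_2=h=n^{-1/8}$.

Put $m_0=2$. For $r\ge1$, choose a fourth power $n_r$ with $\log n_r\ge m_{r-1}$, and put $m_r=n_r^{3/4}$. Let $P(N=m_r)=1/n_r$ for $r\ge1$, with the remaining mass at $2$. Then $EN\le2+\sum n_r^{-1/4}<\infty$. Kim's assumptions (A1)–(A5) hold, as do (R1)–(R3).

Take $n=n_r$ and $m=m_r$. With probability tending to $e^{-1}$, one subject has $m$ measurements and all others have at most $\log n$. Condition on this event and label the exceptional subject 1. The other subjects remain i.i.d. All bounds below are uniform in $x$.

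For the means, subject 1 contributes $O_p\{m/(nh_X)\}=o_p(1)$ to the matrix and to the right side of (3.1). For the other subjects, the expected right side is zero and the expected matrix is bounded below as in Lemma 2. Their fluctuations are $O_p\{\log n/(\sqrt n\,h_X)\}$ by Lemma 1. Hence $\hat\mu_X$ and $\hat\mu_Y$ are $o_p(1)$.

For the surfaces, multiply (3.1) by $n/m^2$. The pairs from the other subjects and the diagonal pairs of subject 1 contribute $O_p\{n\log^2n/(m^2h^2)\}=o_p(1)$. The sums over all pairs of subject 1 factor into products of averages

$$\frac1{mh}\sum_{j=1}^mK_1(u_j)u_j^aW_j,\qquad u_j=\frac{T_{1j}-t}{h},\quad a\in\{0,1,2\},$$

where $t$ is a coordinate of $x$ and $W_j$ is $1$, $\hat U_{1j}$ or $\hat V_{1j}$. Apply Lemma 1 with the $m$ measurements as independent units and with $W=1$, $\varepsilon_{1j}$, $e_{1j}$. Since $\sqrt m\,h\to\infty$ and the estimated means are $o_p(1)$, the three averages equal $I_a$, $\zeta_1I_a$ and $\xi_1I_a$ up to $o_p(1)$, where $I_a=h^{-1}E\{K_1(u_1)u_1^a\}$.

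The rescaled matrix is therefore $M+o_p(1)$, with $M$ bounded and, as in Lemma 2, uniformly positive definite. Up to $o_p(1)$, the right side is the first column of $M$ multiplied by $\zeta_1^2=1$ for $\hat G_X$, and by $\zeta_1\xi_1$ for $\hat G_{XY}$. Thus $\hat G_X=1+o_p(1)$ and $\hat G_{XY}=\zeta_1\xi_1+o_p(1)$. On the conditioning event,

$$|\hat\beta(s,t)-\beta(s,t)|=\frac1{\delta_1-\delta_2}+o_p(1),$$

so $\hat\beta$ is not consistent.
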